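# Single-Timescale Actor-Critic Learns to Stabilize Unbounded Systems from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for online actor-critic usually assume that every policy is stable and mixes quickly. This fails for queues and control systems with unbounded states, where finding a stable policy is part of the task. We prove stability instead of assuming it, for a single-timescale actor-critic whose TD(0) critic uses $d$ aggregated states. If one unknown policy satisfies Foster's criterion with a Lyapunov function that the critic can represent, then the learning system is stable for all time, from every initial policy and without resets or a simulator. Its reward also nearly matches every value certified by a Bellman inequality in the critic's class.

Consequently, the method stabilizes every stabilizable system in a broad nonlinear class, including deterministic systems, and is globally near-optimal there. It stabilizes unknown queueing networks throughout the interior of the capacity region, and two copies of it attain near-optimal holding cost. Lower bounds show that the linear dependence on $d$ is necessary and that no algorithm has a comparable guarantee for general linear features.

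## 1 Introduction

Actor-critic (AC) methods adjust a policy and a value estimate after every observed transition. This suits systems that run continually and cannot be restarted, such as communication networks and physical plants. The states of these systems are often unbounded, and a poor policy can drive them to infinity.

One line of work gives finite-time bounds for online AC [1–4]. Chen and Zhao [1] treat the single-timescale algorithm with average reward, Markovian samples and a possibly unbounded state space. They reach an approximate stationary point in $\widetilde{\mathcal O}(\epsilon^{-2})$ steps. However, every policy must forget its initial state in a time that does not depend on that state. No policy for an unbounded queue with bounded service has this property. Their theorem therefore leaves open whether online AC keeps such a system under control.

A second line of work studies unbounded states directly. Its general guarantees use a simulator [16], a given stabilizing policy [17], stability of all policies [18], or initialization near a stable optimum [19]. Experiments show that standard online methods can diverge without such help [20].

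**Table 1: Comparison with related results**

| Reference | State space | Stability hypothesis | Sampling | Guarantee |
|---|---|---|---|---|
| [1] | General | All policies uniformly ergodic | One trajectory | Stationary point |
| [6] | Finite | All policies unichain | One trajectory | Regret |
| [16] | Unbounded | Unknown Lyapunov function | Simulator | Stability |
| [17] | Countable | A stabilizing policy is given | One trajectory | Near-optimal cost |
| **This paper** | Unbounded | One unknown policy has a representable Lyapunov function | One trajectory | Stability and near-optimal reward |

We show that an online AC can find the stabilizing policy itself. The obstacle is that an unstable policy need not have a stationary distribution or a finite value function, so the critic has no target to track. Instead, we compare the critic with a solution of a Bellman *inequality* for one good policy. This comparison works when the ratio of the actor stepsize to the critic stepsize is *above* a constant, whereas [1] requires it to be below one.

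### 1.1 Main Contributions

- **Global performance in every time window.** In an arbitrary Markov decision process (MDP), the algorithm nearly attains every reward level certified by a Bellman inequality in the critic's class (Theorem 3.3). No ergodicity or exploration assumption is used, and the initial parameters are arbitrary.

- **Stability during learning.** A drift inequality for one unknown policy implies a drift inequality for the learning system. This gives an explicit bound on the state that is uniform in time (Theorem 3.4).

- **Two classes where representability is automatic.** For systems that are continuous up to infinity, it follows from stabilizability (Theorem 3.5). For queueing networks with controlled service modes, a local form follows from the capacity condition (Theorem 3.6). Stabilization needs no knowledge of the constants (Corollary 3.7).

- **Limits for all algorithms.** The overshoot must be linear in $d$, it must be exponential for general linear features, and no prescribed moment of the state can be preserved (Theorem 3.8).

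### 1.2 Related Work

**Actor-critic methods.** Fast mixing has been relaxed in [5], for finite unichain MDPs in [6], and for tabular MDPs in [7, 8]. These works do not address escape to infinity. AC on a partition of the state space goes back to [32], and [9] observes that a fast actor emulates value iteration.

**Optimistic methods.** Our closest technical predecessor is V-learning [10], which runs an adversarial bandit algorithm under an optimistic state-value estimate in episodic problems. Optimism and telescoping give average-reward regret bounds in [11], and with state aggregation in [12]. Our updates also borrow span truncation [13], a reward estimate tied to the value table [14], and increasing optimism about neglected states [15].

Regret measured from time zero gives at most sublinear growth of a Lyapunov function. To keep that function bounded, we need a guarantee in every window, including windows that begin after optimism has been lost.

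**Learning to stabilize.** Rewarding the decrease of a norm was proposed and tested in [20]. MaxWeight [21] can be combined with bandit learning [22, 23], but it can fail when actions affect future service [25]. Our network argument uses the steering idea of approachability [24], and our division into an inner and an outer controller follows [17].

Stabilization by searching through controllers is classical [26]. With $K$ actions, such a search would face $K^d$ policies here. Black-box control of linear systems is studied in [27]. To our knowledge, no earlier result proves that an online AC stabilizes the systems below from an arbitrary policy.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e_j$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $y_+=\max(y,0)$. Minima and inequalities between vectors are coordinatewise. The symbol $\widetilde{\mathcal O}$ hides absolute constants and logarithmic factors.

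## 2 Preliminaries

### 2.1 Markov decision process

The state space $\mathcal S$ is a standard Borel space, and there are $K\ge2$ actions. Given $(s_t,a_t)$, an unknown kernel generates the reward $r_t\in[-1,1]$ and the next state $s_{t+1}$. The learner observes one trajectory.

A measurable map $i:\mathcal S\to\{1,\dots,d\}$ partitions the states into cells, which may be unbounded. The features are $\phi(s)=e_{i(s)}$. The sequence of cells need not be Markov.

### 2.2 Bellman inequalities

Let $h\in[0,H]^d$, and let $\sigma(\cdot|j)$ be an action distribution for each cell $j$. We call $(h,\sigma)$ a **certificate of gain $g$ and height $H$ on $\mathcal D\subseteq\mathcal S$** if

$$
\sum_a\sigma(a|i(s))\,\mathbb E\big[r+h(i(s'))\,\big|\,s,a\big]\ \ge\ g+h(i(s))\qquad\text{for all }s\in\mathcal D. \tag{1}
$$

We use the same definition for integrable unbounded rewards.

A certificate on $\mathcal S$ proves that $\sigma$ earns average reward at least $g$. It places no condition on other policies. For example, suppose the average-reward optimality equation has gain $J$ and a solution $Q^*$ within $\epsilon_{\rm app}$ of a cellwise constant function. The maximum of that function and its greedy policy form a certificate of gain $J-2\epsilon_{\rm app}$, after a shift.

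### 2.3 The single-timescale actor-critic algorithm

The policy is $\pi_\theta(a|s)=\theta(a|i(s))$. The set $\Theta$ contains the parameters for which each $\theta(\cdot|j)$ is a probability vector with entries at least $\xi/K$. Let $\Pi_\Theta$ be the Euclidean projection.

**Algorithm 1.** Start from any $\theta_0\in\Theta$, $\omega_0\in[0,U_\omega]^d$ and $\eta_0\in[-1,1]$. For $t=0,1,\dots$:

1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and observe $r_t,s_{t+1}$.
2. $\delta_t=r_t-\eta_t+\phi(s_{t+1})^\top\omega_t-\phi(s_t)^\top\omega_t$.
3. $u_t=(-\phi(s_t)^\top\omega_t-\beta\delta_t)_+$.
4. $\eta_{t+1}=\min\{1,\ \eta_t+\gamma-\nu u_t\}$.
5. $\omega_{t+1}=\min\{U_\omega\mathbf 1,\ \omega_t+\beta\delta_t\phi(s_t)+u_t\mathbf 1\}$.
6. $\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha\delta_t\nabla_\theta\log\pi_{\theta_t}(a_t|s_t)\big)$.

The TD error and the actor and critic directions are those of [1]. There are three changes. The actor is projected. When a critic entry would become negative, all entries are lifted by the deficit $u_t$. Finally, the reward estimator rises steadily and falls only when such a deficit occurs.

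Given $H\ge0$ and $\epsilon\in(0,1/2]$, put $U_\omega=H+1$, $U_\delta=H+3$ and $Q=dKU_\delta/\epsilon$. We use

$$
\nu=\frac{\epsilon}{U_\delta},\quad \xi=\frac{\nu}{4},\quad \alpha=\frac{2\beta}{\epsilon},\quad \gamma=\frac{\epsilon^2\beta}{dU_\delta},\quad 0<\beta\le\beta_0:=\frac{\epsilon^3}{2000K^2U_\delta^3\log Q}. \tag{2}
$$

The stepsizes keep fixed ratios as $\beta\to0$, which is the meaning of "single-timescale" in [1]. The analysis uses windows of length $N=\lceil4/(\gamma\epsilon)\rceil$. For $\beta=\beta_0$, we have $N=\widetilde{\mathcal O}(dK^2U_\delta^4\epsilon^{-6})$.

## 3 Main Results

### 3.1 Assumptions

Stability is measured by a known function $W:\mathcal S\to[0,\infty)$. For queues, $W$ is the norm of the queue lengths. For systems that can grow exponentially, it is a multiple of $\log(1+\|s\|)$.

**Assumption 3.1 (Moderate steps).** For all $s$ and $a$, $\mathbb E[e^{|W(s')-W(s)|}\mid s,a]\le e$.

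If $W$ is unbounded, this assumption rules out uniform ergodicity for every policy, since a distant state cannot return in bounded time.

**Assumption 3.2 (One stabilizing policy).** The reward $W(s)-W(s')$ has a certificate of gain $\kappa\in(0,1]$ and height $H$ on $\{W\ge R_0\}$.

This is Foster's criterion for an unknown policy $\sigma$ and the unknown Lyapunov function $W(s)-h(i(s))$. At some distant states, every action may increase $W$. For linear-growth systems the choice of $W$ carries no information about the dynamics, because the logarithms of any two norms differ by a bounded function.

### 3.2 Finite-Time Analysis

The first theorem needs neither assumption.

**Theorem 3.3 (Every window).** *Suppose the reward has a certificate of gain $g\in[-1,1]$ and height $H$ on $\mathcal D$. Run Algorithm 1 with (2), from any state and any initial parameters.*

*(a) With probability at least $1-\epsilon/2$, every $n\le N$ with $s_0,\dots,s_{n-1}\in\mathcal D$ satisfies*

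$$
\sum_{t<n}r_t\ \ge\ n(g-6\epsilon)-4/\gamma .
$$

*(b) If $\mathcal D=\mathcal S$, then for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E r_t\ \ge\ g-8\epsilon-\frac{4}{\gamma T}. \tag{3}
$$

For comparison with [1], write $c=\alpha/\beta$ and take $\beta=1/\sqrt T\le\beta_0$. The right side of (3) becomes $g-16/c-c^2dU_\delta/\sqrt T$. This is a global bound on the reward actually collected.

To obtain stability, let $r^0(s,a)\in[-1,1]$ be the task reward. Put $\lambda=\kappa/8$ and $M=1+\log(1/\epsilon)$, and give the algorithm the reward

$$
r_t=\operatorname{clip}_{[-1,1]}(\rho_t/M),\qquad \rho_t=\lambda r^0(s_t,a_t)+W(s_t)-W(s_{t+1}). \tag{4}
$$

Up to scaling and clipping, this adds the fixed term $-W$ to the critic. Define $\bar\epsilon=11M\epsilon$ and $p=\kappa/(8N)$.

**Theorem 3.4 (Stability and optimality).** *Suppose Assumptions 3.1 and 3.2 hold and $\bar\epsilon\le\kappa/4$. Run Algorithm 1 with (2) and (4), from any state and any initial parameters.*

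*(a) With $R=R_0+2N$, for all $t\ge0$,*

$$
\mathbb E\,e^{pW(s_t)}\ \le\ 2\Big(1-\frac{\kappa^2}{32}\Big)^{\lfloor t/N\rfloor}e^{pW(s_0)}+\frac{42}{\kappa^2}\,e^{pR}. \tag{5}
$$

*In particular, for $\bar\epsilon=\kappa/4$ and $\beta=\beta_0$,*

$$
\sup_t\mathbb E\,W(s_t)\ \le\ \max\{W(s_0),R_0\}+\widetilde{\mathcal O}\big(dK^2(H+1)^4\kappa^{-7}\big).
$$

*(b) If $\rho$ has a certificate of gain $\lambda J$ and height $H$ on $\mathcal S$, with $|J|\le1$, then for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\,r^0(s_t,a_t)\ \ge\ J-\frac{\bar\epsilon}{\lambda}-\frac{W(s_0)+4M/\gamma}{\lambda T}.
$$

The next two theorems derive the certificates from properties of the system.

**Continuous systems.** Call a system *regular* if Assumption 3.1 holds and $\mathcal S$ is a dense Borel subset of a compact metric space $\bar{\mathcal S}$ with the following properties:

- The transition kernel extends to a weakly continuous kernel on $\bar{\mathcal S}$.
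- Both $r^0(s,a)$ and $\mathbb E[W(s)-W(s')\mid s,a]$ extend continuously.
- $W(s)\to\infty$ as $s$ approaches a point of $\bar{\mathcal S}\setminus\mathcal S$.

Call it *stabilizable* if there are $n_0\ge1$, $R_0$ and $\kappa>0$ such that, whenever $W(s_0)\ge R_0$, some history-dependent policy achieves $\mathbb E W(s_{n_0})\le W(s_0)-2\kappa n_0$. The benchmark is

$$
J^*=\inf_{s_0}\ \sup_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi r^0(s_t,a_t).
$$

The supremum ranges over all history-dependent policies with $\mathbb E^\pi W(s_T)=o(T)$. The infimum matters only when some initial states are permanently worse than others.

**Theorem 3.5 (Continuous systems).** *For every regular stabilizable system and every $\Delta>0$, there are $\kappa,H,R_0,\epsilon$ such that the following holds for every partition of sufficiently small diameter in $\bar{\mathcal S}$. Algorithm 1 with (2) and (4) satisfies (5), and from every initialization,*

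$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,r^0(s_t,a_t)\ \ge\ J^*-\Delta .
$$

By Jensen's inequality, a bound of the form (5) implies stabilizability. Thus, among regular systems, **the algorithm achieves such a bound whenever any controller does, even one that knows the model**.

Taking $W=0$ covers every compact MDP with continuous rewards and weakly continuous transitions. Appendix D.1 verifies regularity for a class of systems on $\mathbb R^m$. It includes $s'=F_a(s)+w$, where each $F_a$ is continuous and piecewise affine with $\|F_a(s)\|\ge\|s\|/C-C$. The noise $w$ may be Gaussian or absent.

**Queueing networks.** The state is $(x,z)$. The queue vector $x\ge0$ lies in a multiple of the integer lattice, and $z\in\{1,\dots,d\}$ is a mode describing, for example, channels or server setups. The offered net input $\zeta$ and the next mode $z'$ have an unknown joint law that depends only on $(z,a)$. The queues satisfy

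$$
\|\zeta\|\le1,\qquad\|x'-x\|\le1,\qquad\|x'\|^2\le\|x\|^2+2\langle x,\zeta\rangle+1. \tag{6}
$$

After a change of units, (6) covers single-hop and multi-hop networks with bounded flows and $x'\le(x-\text{out})_++\text{in}$, with $\zeta=\text{in}-\text{out}$.

The network has *margin* $2\kappa>0$ if, under some randomized policy $\sigma(\cdot|z)$, every coordinate of $\zeta$ has long-run mean at most $-2\kappa$ from every initial mode. This is the usual description of the interior of the capacity region. The Poisson equation of the finite mode chain then gives a vector-valued function $f$ with

$$
\mathbb E_\sigma[\zeta+f(z')-f(z)\mid z]\le-2\kappa\mathbf 1. \tag{7}
$$

Consider a holding cost $0\le\psi(s,a)\le(1+\|x\|)^k$. Call a stationary policy on the full state space *admissible* if, for some state $s^\circ$, the expectation $\mathbb E\sum_{t<\tau^\circ}(1+\|x_t\|)^{k+3}$ is finite from every state. Here $\tau^\circ=\min\{t\ge1:s_t=s^\circ\}$.

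**Theorem 3.6 (Queueing networks).** *Suppose the network has margin $2\kappa$.*

*(a) Take $W=\|x\|$, one cell per mode, $H\ge2\max_z\|f(z)\|$ and $\bar\epsilon\le\kappa/4$. Then Algorithm 1 with (2) and (4) satisfies (5) with $R=3N/\kappa$.*

*(b) Let $\pi$ be admissible with average cost $J_\psi(\pi)$, and let $\Delta>0$. For suitable parameters, the combination of two copies of Algorithm 1 in Appendix D.2 satisfies*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\psi(s_t,a_t)\ \le\ J_\psi(\pi)+\Delta .
$$

In part (a), the queue lengths are not discretized. They enter only through the TD error.

**Corollary 3.7 (Unknown constants).** *Use a sequence of partitions with diameters tending to zero, or the modes of a network. There is a rule for changing the parameters online, using no constants of the system, under which $\limsup_T\frac1T\sum_{t<T}W(s_t)<\infty$ almost surely. This holds in every regular stabilizable system and every network with positive margin.*

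The last theorem concerns arbitrary learners on one trajectory.

**Theorem 3.8 (Limits).** *Each statement below holds for every learner, on some system that satisfies Assumption 3.1 and starts from $W(s_0)=0$.*

*(a) Assumption 3.2 holds with $K=4$, $H=0$ and $\kappa=R_0=1$, but $\sup_t\mathbb E W(s_t)\ge d/2$. With infinitely many cells, $W(s_t)\to\infty$ almost surely.*

*(b) For any $m\ge2$, Assumption 3.2 holds with $K=2$, $\kappa=1/(m+1)$, $H=2m+1$ and $R_0=1$, except that $h$ is linear in $m+2$ known features. Nevertheless, $\sup_t\mathbb E W(s_t)\ge2^{m-3}$.*

*(c) For any $q>0$, one of two constant policies satisfies Assumption 3.2 and keeps $\mathbb E e^{qW(s_t)}$ bounded, but this expectation is unbounded under the learner.*

Part (a) shows that Theorem 3.4 has the best dependence on $d$, up to logarithms. Part (b) shows that it cannot extend to the general linear critics of [1]. Part (c) shows that the exponent in (5) must sometimes be smaller than a known model would allow.

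### 3.3 Proof Sketch

**Step 1: Actor analysis.** In each cell, the actor performs online gradient ascent on the TD errors. On every interval it does almost as well as the certifying policy, however the critic and the state move. Its regret affects the critic through the small factor $\beta/\alpha$.

**Step 2: Critic analysis.** Suppose $\eta_t\le g-2\epsilon$. In a cell where $\omega_t-h$ is nearly minimal, (1) gives the certifying policy a positive expected TD error. Step 1 then prevents that entry from falling much further. This maximum principle bounds the total deficit $\sum u_t$.

**Step 3: Reward estimator analysis.** With bounded deficits, $\eta_t$ rises to $g-4\epsilon$ and stays above it. A deterministic telescoping argument shows that the collected reward is almost $\sum\eta_t$.

**Step 4: Closed-loop analysis.** The rewards (4) sum to the decrease of $W$, up to small errors. Hence $W$ has negative drift over every window that starts far away, whatever the current parameters are. This gives (5).

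## 4 Conclusion and Discussion

A single-timescale AC can stabilize an unbounded system and become globally near-optimal while running on it. One good policy with a representable Lyapunov function is enough, and in two broad classes this follows from stabilizability.

The results have limits. They concern the running algorithm, and a frozen iterate need not be stabilizing. A fine partition of $\mathbb R^m$ has exponentially many cells. We have not optimized the powers of $\kappa$ and $\epsilon$, or proved that a large stepsize ratio is necessary. Near-optimality for unbounded costs is proved only for networks. For systems that can grow exponentially, Theorem 3.8(c) rules it out in expectation, and we leave the almost sure version open.

## A Notation

Write $i_t=i(s_t)$ and $W_t=W(s_t)$. Let $\mathcal F_t$ contain the history up to $s_t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. For a fixed certificate $(h,\sigma)$, define

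$$
q_t(a)=\mathbb E[\delta_t\mid\mathcal F_t,a_t=a],\qquad \bar q_t=\sum_a\sigma(a|i_t)q_t(a),\qquad \hat q_t=\frac{\delta_t\,e_{a_t}}{\theta_t(a_t|i_t)}.
$$

Then $\mathbb E_t\hat q_t=q_t$ and $\langle\theta_t(\cdot|i_t),\hat q_t\rangle=\delta_t$. From (2),

$$
Q\ge12,\qquad\beta U_\delta\le\epsilon/4,\qquad\nu U_\omega\le\epsilon,\qquad \frac{d}{\beta\nu}=\frac\epsilon\gamma .
$$

The process $(s_t,\theta_t,\omega_t,\eta_t)$ is a time-homogeneous Markov chain. A bound proved for all initial values therefore applies conditionally to every later window.

## B Preliminary Lemmas

**Lemma B.1.** *For all $t$, we have $\omega_t\in[0,U_\omega]^d$, $|\eta_t|\le1$, $|\delta_t|\le U_\delta$, $u_t\le2\beta$ and $\omega_{t+1}\ge\omega_t-\beta U_\delta\mathbf 1$.*

*Proof.* Assume the first two claims at time $t$. They give $|\delta_t|\le U_\omega+2=U_\delta$ and

$$
\omega_t(i_t)+\beta\delta_t=(1-\beta)\omega_t(i_t)+\beta\big(r_t-\eta_t+\omega_t(i_{t+1})\big)\ge-\beta(1+\eta_t).
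$$

Thus $u_t\le\beta(1+\eta_t)$, which gives $u_t\le2\beta$ and $\eta_{t+1}\ge-1$. The remaining claims follow from Lines 3–5. ∎

**Lemma B.2 (Online gradient ascent [28]).** *For every cell $j$, every time interval $I$, and every probability vector $\sigma'$ with entries at least $\xi/K$,*

$$
\sum_{t\in I:\,i_t=j}\big(\langle\sigma',\hat q_t\rangle-\delta_t\big)\le\frac1\alpha+\frac\alpha2\sum_{t\in I:\,i_t=j}\|\hat q_t\|^2 .
$$

*Proof.* The vector $\theta_t(\cdot|j)$ changes only when $i_t=j$. At such a step, nonexpansiveness of the projection shows that its squared distance to $\sigma'$ increases by at most $-2\alpha(\langle\sigma',\hat q_t\rangle-\delta_t)+\alpha^2\|\hat q_t\|^2$. Sum these bounds, using that squared distances in the simplex are at most 2. ∎

**Lemma B.3 (Standard maximal inequalities).** *A nonnegative supermartingale starting at 1 ever reaches $e^\ell$ with probability at most $e^{-\ell}$. A square-integrable martingale with $S_0=0$ satisfies [30]*

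$$
\mathbb P\Big(\sup_{n\ge1}|S_n|/n\ge y\Big)\le y^{-2}\sum_{n\ge1}n^{-2}\,\mathbb E(S_n-S_{n-1})^2 .
$$

## C Proof of Main Theorems

### C.1 Step 1: Actor analysis

**Lemma C.1.** *There is an event $\mathcal G$ of probability at least $1-\epsilon/2$ on which, for every cell $j$ and every interval $I\subseteq[0,N)$,*

$$
\beta\sum_{t\in I:\,i_t=j}(\bar q_t-\epsilon-\delta_t)\le\frac{3\epsilon}4 .
$$

*Proof.* Let $\sigma'(\cdot|j)=(1-\xi)\sigma(\cdot|j)+\xi\mathbf 1/K$, and put

$$
X_t=\bar q_t-\langle\sigma'(\cdot|i_t),\hat q_t\rangle+\tfrac\alpha2\|\hat q_t\|^2 .
$$

By Lemma B.2, the sum of $\bar q_t-\delta_t$ over the stated times is at most $1/\alpha$ plus the sum of $X_t$.

We have $\|\hat q_t\|\le4KU_\delta^2/\epsilon$ and $\mathbb E_t\|\hat q_t\|\le KU_\delta$. Hence $\mathbb E_t\|\hat q_t\|^2\le S:=4K^2U_\delta^3/\epsilon$. Set $\alpha_0=\epsilon/(10S)$. Then $\alpha\le\alpha_0$ and $\alpha_0\|\hat q_t\|\le1/120$, so $|X_t|\le U_\delta+1.01\|\hat q_t\|$. It follows that

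$$
\alpha_0|X_t|\le1,\qquad\mathbb E_tX_t^2\le3S,\qquad\mathbb E_tX_t\le2\xi U_\delta+\alpha_0S/2=0.55\epsilon .
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\mathbb E_te^{\alpha_0(X_t-\epsilon)}\le1$.

For each cell and starting time, $\exp\big(\alpha_0\sum_{t:\,i_t=j}(X_t-\epsilon)\big)$ is therefore a supermartingale in the final time. Put $\ell=\alpha_0\epsilon/(4\beta)$. By Lemma B.3, all these sums are at most $\ell/\alpha_0$, except with probability $dNe^{-\ell}$. On that event, the quantity in the lemma is at most $\beta/\alpha+\beta\ell/\alpha_0=3\epsilon/4$.

Finally, (2) gives $\ell\ge12\log Q$ and $N\le5/(\gamma\epsilon)=800dK^2U_\delta^4\ell/\epsilon^6$. Since $Q\ge12$,

$$
\frac{2dN}{\epsilon}e^{-\ell}\le1600\,Q^7\ell e^{-\ell}\le\frac{19200\log Q}{Q^5}\le1 .\qquad∎
$$

### C.2 Step 2: Critic analysis

**Lemma C.2.** *On $\mathcal G$, suppose $s_t\in\mathcal D$ and $\eta_t\le g-2\epsilon$ throughout $[t_0,t_1)\subseteq[0,N)$. Then $\sum_{t_0\le t<t_1}u_t\le U_\omega$.*

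*Proof.* Put $v_t=\sum_{t_0\le l<t}u_l$ and $z_t=\omega_t-h+(H-v_t)\mathbf 1$. Then $z_{t_0}\ge0$, and Line 5 becomes

$$
z_{t+1}(j)=\min\big\{z_t(j)+\beta\delta_t1_{\{i_t=j\}},\ \ U_\omega-v_{t+1}+H-h(j)\big\}. \tag{8}
$$

We prove by induction that $v_t\le U_\omega$ and $z_t\ge-\epsilon\mathbf 1$ for $t_0\le t\le t_1$. Assume both statements hold up to time $t<t_1$.

If $u_t=0$, then $v_{t+1}=v_t$. Otherwise $\omega_t(i_t)+\beta\delta_t=-u_t$, so

$$
v_{t+1}=H-h(i_t)-z_t(i_t)-\beta\delta_t\le H+\epsilon+\epsilon/4\le U_\omega .
$$

In particular, the second argument of the minimum in (8) is nonnegative at every step through $t$.

Now suppose $z_{t+1}(j)<0$, and let $k\le t$ be the last time with $z_k(j)\ge0$. At steps $k,\dots,t$, the minimum in (8) is negative, so it equals its first argument. If $k<l\le t$ and $i_l=j$, then (1) gives

$$
\bar q_l\ \ge\ g-\eta_l+\min_{j'}z_l(j')-z_l(j)\ \ge\ 2\epsilon-\epsilon=\epsilon .
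$$

By Lemma C.1, steps $k+1,\dots,t$ lower $z(j)$ by at most $3\epsilon/4$ in total. Step $k$ lowers it by at most $\beta U_\delta\le\epsilon/4$. Hence $z_{t+1}(j)\ge-\epsilon$. ∎

### C.3 Step 3: Reward estimator analysis

**Lemma C.3.** *On $\mathcal G$, if $t\le N$ and $s_0,\dots,s_{t-1}\in\mathcal D$, then $\eta_t\ge g-4\epsilon-(2-\gamma t)_+$.*

*Proof.* We may assume $\eta_t\le g-2\epsilon$. Let $t_0$ be the earliest time such that this inequality holds throughout $[t_0,t]$. The cap in Line 4 is inactive at steps $t_0,\dots,t-1$. Lemma C.2 therefore gives

$$
\eta_t\ge\eta_{t_0}+\gamma(t-t_0)-\epsilon .
$$

If $t_0=0$, use $\eta_0\ge g-2$. If $t_0>0$, then $\eta_{t_0-1}>g-2\epsilon$ and $\nu u_{t_0-1}\le\epsilon$, so $\eta_{t_0}\ge g-3\epsilon$. ∎

**Lemma C.4.** *On every trajectory and for every $n$,*

$$
\sum_{t<n}(r_t-\eta_t)\ge-2\epsilon n-U_\omega-\frac{2\epsilon+\epsilon^2}{\gamma}.
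$$

*Proof.* Line 4 gives $\nu\sum_{t<n}u_t\le2+\gamma n$. Line 5 gives $\mathbf 1^\top\omega_{t+1}\le\mathbf 1^\top\omega_t+\beta\delta_t+du_t$. Therefore

$$
\sum_{t<n}\delta_t\ge-\frac{dU_\omega}\beta-\frac{d(2+\gamma n)}{\beta\nu}\ge-\frac{\epsilon^2+2\epsilon}{\gamma}-\epsilon n .
$$

By Lemma B.1, $\omega_t(i_{t+1})\le\omega_{t+1}(i_{t+1})+\beta U_\delta$. Telescoping yields

$$
\sum_{t<n}\big(\omega_t(i_{t+1})-\omega_t(i_t)\big)\le U_\omega+\epsilon n .
$$

Subtract the second display from the first. ∎

**Proof of Theorem 3.3.** We have $\sum_{t\ge0}(2-\gamma t)_+\le2+2/\gamma$ and $U_\omega+2\le\epsilon^2/\gamma$. On $\mathcal G$, Lemmas C.3 and C.4 give

$$
\sum_{t<n}r_t\ge n(g-6\epsilon)-(2+2\epsilon+2\epsilon^2)/\gamma .
$$

This proves (a).

Off $\mathcal G$, the sum falls short of the bound in (a) by at most $2n$. So if $\mathcal D=\mathcal S$, its expectation is at least $n(g-7\epsilon)-4/\gamma$. For $n=N$, this is at least $N(g-8\epsilon)$. Split $[0,T)$ into full windows and one remainder to obtain (b). ∎

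### C.4 Step 4: Closed-loop analysis

The next lemma allows the certificate to depend on the starting state. Its final calculation is the drift argument of [29].

**Lemma C.5.** *Suppose Assumption 3.1 holds, $\kappa\in(0,1]$ and $\bar\epsilon\le\kappa/4$. Suppose that for each $s_0$ with $W_0\ge R$ there is a set $\mathcal D$ with two properties:*

- *The reward $W(s)-W(s')$ has a certificate of gain $\kappa$ and height $H$ on $\mathcal D$.*
- *Under every policy, $s_0,\dots,s_{N-1}\in\mathcal D$ with probability at least $1-\epsilon/2$.*

*Then Algorithm 1 with (2) and (4) satisfies (5). Moreover, for all initial parameters,*

$$
\mathbb E\,e^{pW_N}\le\begin{cases}(1-\kappa^2/32)\,e^{pW_0},&W_0\ge R,\\ e^{1/8}e^{pR},&W_0<R.\end{cases} \tag{9}
$$

*Proof.* Since $y_+\le e^{y-1}$, the clipping error satisfies

$$
\mathbb E\big[|\rho-Mr|\mid s,a\big]\le\mathbb E\big[e^{|W(s')-W(s)|-M}\mid s,a\big]\le\epsilon . \tag{10}
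$$

Let $W_0\ge R$. Dividing the certificate by $M$ gives one for $r$, with gain $g=(\kappa-\lambda-\epsilon)/M$. By Theorem 3.3(a), $\sum_{t<N}r_t\ge N(g-7\epsilon)$ with probability at least $1-\epsilon$. Thus $\mathbb E\sum_{t<N}r_t\ge N(g-9\epsilon)$. Using (4) and (10),

$$
W_0-\mathbb E W_N\ge N(\kappa-2\lambda-2\epsilon-9M\epsilon)\ge N\kappa/2 .
$$

Put $Y=(W_N-W_0)/N$. Convexity and Assumption 3.1 give $\mathbb Ee^{|Y|}\le e$. For $0\le b\le1$, the power series gives $e^{bY}\le1+bY+b^2(e^{|Y|}-1)$. Taking $b=\kappa/8$ yields $\mathbb Ee^{bY}\le1-\kappa^2/32$, which is the first case of (9).

From any state, Jensen's inequality gives $\mathbb Ee^{p(W_n-W_0)}\le e^{pn}\le e^{1/8}$ for $n\le N$. This proves the second case. Iterate (9) over the full windows, and apply the last bound to the remainder. Since $32e^{1/4}<42$, we obtain (5). ∎

**Proof of Theorem 3.4.** Assumption 3.1 and Markov's inequality give

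$$
\mathbb P\Big(\sum_{t<N}|W_{t+1}-W_t|>2N\Big)\le e^{-N}\le\epsilon/2 .
$$

Lemma C.5 therefore applies with $\mathcal D=\{W\ge R_0\}$ and $R=R_0+2N$. Jensen's inequality turns (5) into

$$
\mathbb EW_t\le\max\{W_0,R\}+p^{-1}\log(44/\kappa^2),
$$

which proves (a).

For (b), (10) gives a certificate for $r$ of gain $(\lambda J-\epsilon)/M$. By (3) and (10),

$$
\mathbb E\sum_{t<T}\rho_t\ge T(\lambda J-\bar\epsilon)-4M/\gamma .
$$

Since $W\ge0$, we also have $\sum_{t<T}\rho_t\le\lambda\sum_{t<T}r^0(s_t,a_t)+W_0$. ∎

## D Continuous Systems and Queueing Networks

### D.1 Continuous systems

Let $b(s,a)$ be a continuous mean reward on $\bar{\mathcal S}$, and let the kernel be weakly continuous. Define

$$
(\mathcal Tv)(s)=\max_a\{b(s,a)+\mathbb E[v(s')\mid s,a]\},\qquad v_n=\mathcal T^n0 .
$$

Each $v_n$ is continuous and bounds the expected $n$-step reward of every policy. The following lemma uses a standard converse Lyapunov construction.

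**Lemma D.1.** *Fix $g$ and $n_0\ge1$, and let $\mathcal D=\{s:\max_{1\le n\le n_0}(v_n(s)-ng)\ge0\}$. There is $H$ such that, for every $\varsigma>0$, every sufficiently fine partition has a certificate of gain $g-\varsigma$ and height $H$ on $\mathcal D$.*

*Proof.* Put $\bar h=\max_{0\le n<n_0}(v_n-ng)\ge0$ and $H=\max\bar h$. On $\mathcal D$, monotonicity of $\mathcal T$ gives

$$
\mathcal T\bar h-g\ge\max_{1\le n\le n_0}(v_n-ng)\ge\bar h .
$$

Let $\bar Q(s,a)=b(s,a)+\mathbb E[\bar h(s')\mid s,a]$. By uniform continuity, $\bar h$ and each $\bar Q(\cdot,a)$ vary by at most $\varsigma/4$ on sufficiently small cells.

Choose a point $s^j$ in cell $j$. Set $h(j)=\bar h(s^j)$, and let $\sigma$ choose a maximizer of $\bar Q(s^j,\cdot)$. This action loses at most $\varsigma/2$ anywhere in the cell. Replacing $\bar h$ by $h$ on both sides of (1) loses at most another $\varsigma/2$. ∎

**Proof of Theorem 3.5.** Apply Lemma D.1 to the mean of $W(s)-W(s')$, with $g=2\kappa$ and $\varsigma=\kappa$. Stabilizability gives Assumption 3.2 for all sufficiently fine partitions, with constants independent of the partition.

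For the reward bound, we may assume $J^*-\Delta>-1$. Let $v_n$ now refer to the mean of $\rho$, and put $g=\lambda(J^*-\Delta/3)$.

If $s\in\mathcal S$, the definition of $J^*$ gives $\limsup_nv_n(s)/n\ge\lambda J^*>g$. If $s\notin\mathcal S$, it is a limit of states with $W\ge R_0$, so continuity gives $v_{n_0}(s)\ge n_0(2\kappa-\lambda)>n_0g$.

The open sets $\{v_n>ng\}$ therefore cover $\bar{\mathcal S}$, and finitely many suffice. Lemma D.1 gives a certificate on all of $\mathcal S$ with gain $\lambda(J^*-2\Delta/3)$. Take the larger of the two heights, choose $\bar\epsilon\le\min\{\kappa/4,\lambda\Delta/3\}$, and apply Theorem 3.4. ∎

**Systems on $\mathbb R^m$.** Let $s'=F(s,a,w)$ with i.i.d. noise $w$ and $F$ continuous in $s$. Suppose that, for each $a$ and $w$, the ratio $F(tu,a,w)/t$ converges as $t\to\infty$, uniformly over unit vectors $u$. Suppose also that

$$
L(w)^{-1}\le\frac{1+\|F(s,a,w)\|}{1+\|s\|}\le L(w),
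$$

where $L(w)$ has a finite moment of some positive order. Then $W=c_0\log(1+\|s\|)$ satisfies Assumption 3.1 for small $c_0>0$.

Embed $\mathbb R^m$ in the closed unit ball by $s\mapsto s/(1+\|s\|)$. The limit of $F(tu,a,w)/t$ is continuous in $u$ and nonzero. Hence the next state and the increment of $W$ extend continuously for each $w$. Dominated convergence gives regularity whenever $r^0$ extends continuously.

Such a system is stabilizable if, for some $q>0$, $\varrho<1$ and $C$, each initial state admits a policy with $\mathbb E\|s_n\|^q\le C\varrho^n\|s_0\|^q+C$ for all $n$. Indeed, for large $n$ and $\|s_0\|$, the mean of $\big((1+\|s_n\|)/(1+\|s_0\|)\big)^q$ is at most $1/2$. Jensen's inequality then gives the required drift.

### D.2 Queueing networks

**Proof of Theorem 3.6(a).** Assumption 3.1 follows from (6). Fix $\|x_0\|\ge R$, and put $y=x_0/\|x_0\|$ and $\mathcal D=\{(x,z):\|x-x_0\|\le N\}$. The trajectory remains in $\mathcal D$ for $N$ steps. On this set, $\|x\|\ge R/2$ and $\big\|x/\|x\|-y\big\|\le2N/R$. Hence (6) gives

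$$
\|x'\|-\|x\|\le\frac{\|x'\|^2-\|x\|^2}{2\|x\|}\le\langle y,\zeta\rangle+\frac{2N+1}R\le\langle y,\zeta\rangle+\kappa .
$$

Since $y\ge0$ and $\langle y,\mathbf 1\rangle\ge1$, (7) shows that $h(z)=H/2-\langle y,f(z)\rangle$ and $\sigma$ form a certificate of gain $\kappa$. Apply Lemma C.5. ∎

**The two-copy algorithm.** Fix $\bar R>\max\{R,\|x_0\|\}$, and let $\mathcal B=\{(x,z):\|x\|\le\bar R\}$, a finite set.

The inner copy has one cell for each state of $\mathcal B$ and acts until the state leaves $\mathcal B$. The outer copy is the algorithm of part (a) with $r^0=0$. It then acts in whole windows, until a window ends with $\|x\|<R$. The inner copy treats this return state as its next state. Its reward is

$$
-\big(\psi(s,a)+\bar R^{k+2}1_{\{\text{exit}\}}\big)/Z,\qquad Z=(1+\bar R)^k+\bar R^{k+2}.
$$

Each copy is frozen while the other acts. The inner copy thus faces an MDP whose state includes the outer copy's parameters.

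**Proof of Theorem 3.6(b).** *Cost of an excursion.* Let $\tau$ be the number of windows in one excursion. By (9), whatever the outer copy's parameters,

$$
\mathbb P(\tau>j)\le(1-\kappa^2/32)^je^{p(\bar R+1)} .
$$

The excursion costs at most $N\tau(2+\bar R+N\tau)^k$. Its expected cost is therefore at most $C\bar R^{k+1}$, with $C$ independent of $\bar R$. For large $\bar R$, the exit penalty covers this cost.

*A certificate for the inner copy.* Let $\psi_\pi$ be the mean cost under $\pi$, and put $F=\psi_\pi+\varsigma(1+\|x\|)^{k+3}$. By admissibility, we can choose $\varsigma>0$ so that the stationary mean $J'$ of $F$ is at most $J_\psi(\pi)+\Delta/2$. The function

$$
V(s)=\mathbb E_s^\pi\sum_{t<\tau^\circ}(F(s_t)-J')
$$

is finite, vanishes at $s^\circ$, and solves $F+P_\pi V=V+J'$. By stopping on the finite set $\{F<J'\}\cup\{s^\circ\}$, we see that it is bounded below. Add a constant so that $V\ge0$, and let $C_V=\max_{\|x\|<R}V$.

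An exit adds the penalty and replaces the next value of $V$ by a value at most $C_V$. An exit is possible only when $1+\|x\|>\bar R$. For large $\bar R$, such states satisfy

$$
\varsigma(1+\|x\|)^{k+3}\ge\bar R^{k+2}+C_V .
$$

Hence $\pi$ and $h=\max_{\mathcal B}V/Z-V/Z$ form a certificate of gain $-J'/Z\in[-1,0]$ for the inner MDP.

*Conclusion.* Give the inner copy height $\max_{\mathcal B}V/Z$ or more, and accuracy at most $\Delta/(16Z)$. By (3), its first $T$ steps have expected penalized cost at most $T(J'+\Delta/2)+\mathcal O(1)$. These steps cover at least $T$ steps of the network. Costs are nonnegative, so the claim follows. ∎

### D.3 Unknown constants

**Proof of Corollary 3.7.** In stage $j$, use the $j$th partition and the parameters

$$
\kappa=1/j,\quad H=j,\quad\bar\epsilon=\kappa/4,\quad\beta=\beta_0,\quad R=j+3jN .
$$

By Appendices D.1 and D.2, Lemma C.5 applies for all large $j$.

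Let $L_l$ be the value of $e^{pW/2}$ at the start of window $l$ of the stage. Put $A=2L_0^2+42\kappa^{-2}e^{pR}$. Begin the next stage, from the current state, as soon as

$$
\frac1n\sum_{l<n}L_l>256\,\kappa^{-2}\sqrt A .
$$

Consider a stage in which Lemma C.5 applies, and condition on its start. By (5), $\mathbb EL_l^2\le A$. By (9) and Jensen's inequality, the conditional mean of $L_{l+1}$ is at most $(1-\kappa^2/64)L_l+\sqrt A$. Let $S_n$ be the sum of $L_1,\dots,L_n$ minus their conditional means. Then

$$
\frac{\kappa^2}{64}\sum_{l<n}L_l\le L_0+n\sqrt A+S_n .
$$

By Lemma B.3, with probability at least $1-\pi^2/24>1/2$, we have $S_n\le2n\sqrt A$ for all $n$. On this event the stage never ends. Hence there is almost surely a final stage.

In the final stage the test never triggers, so the averages of $L_l$ are bounded. The averages of $W$ at window starts are then bounded too. Within a window, $W$ exceeds its initial value by at most the sum of its absolute increments. These increments have bounded averages almost surely, by Assumption 3.1 and the martingale strong law. ∎

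## E Lower Bounds

**Proof of Theorem 3.8.** In each example, $W=x$ for a counter $x\in\{0,1,\dots\}$ that starts at zero. A downward step from zero leaves it at zero.

*(a)* The state is $(x,j)$, where the cell $j$ cycles through $1,\dots,d$. In each cell, one of four actions lowers $x$ by one, and the others raise it by one. The correct actions and $h=0$ form the certificate.

Choose the correct actions independently and uniformly. In each of the first $d$ steps, the learner is correct with probability $1/4$. Thus $\mathbb Ex_d\ge d/2$ on average over the choice, and hence for some choice. If the cells never repeat, the successes are independent, so $x_t\to\infty$ almost surely. Fubini's theorem gives a fixed choice with this property.

*(b)* We use a combination lock with secret $b^*\in\{\pm1\}^m$. The state is $(x,l,b)$, where $b$ records the $l$ actions taken in the current round and is padded with zeros. For $l<m$, the action in $\{\pm1\}$ is appended and $x$ is unchanged. At $l=m$, the counter moves down if $b=b^*$ and up otherwise, and a new round begins.

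The features $(1,l,b)$ do not depend on the secret. Let $\sigma$ play $b^*_{l+1}$ at level $l<m$, and put

$$
h=2m+\kappa l-\big(l-\langle b,b^*\rangle\big)\in[0,2m+1].
$$

The expression in parentheses is twice the number of mistakes. For $l<m$, the policy $\sigma$ raises $h$ by $\kappa$. For $l=m$ and $x\ge1$, the decrease of $x$ plus the increase of $h$ is at least $1-\kappa m=\kappa$. So (1) holds.

Until its first success, the learner receives the same feedback for every secret. For a uniform secret, the first $2^{m-2}$ rounds therefore all fail with probability at least $3/4$. In that case the counter reaches $2^{m-2}$.

*(c)* This effect is related to the heavy regret tails in [31]. Choose $v$ with $(1+e^{2q})^{-1}<v<(1+e^q)^{-1}$. Then

$$
ve^q+(1-v)e^{-q}<1<\Gamma:=ve^{2q}+(1-v)e^{-2q}.
$$

The good action moves the counter up with probability $v$ and down otherwise. The other action moves it up with probability $v'=ve^{2q}/\Gamma$. The good action has drift $2v-1<0$, and the first inequality shows that it keeps $\mathbb Ee^{qx_t}$ bounded.

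Let $\mathbb P_1,\mathbb P_2$ be the laws of the history under the two choices of the good action. Let $S_T\le x_T$ be the sum of the first $T$ attempted steps. By the Cauchy–Schwarz inequality,

$$
\sqrt{\mathbb E_1e^{qx_T}\,\mathbb E_2e^{qx_T}}\ \ge\ \sum_{\text{histories}}\sqrt{\mathbb P_1\mathbb P_2}\;e^{qS_T}.
$$

Given a history, the learner's action probabilities agree in the two systems. Whichever action it takes, each step multiplies the sum on the right by

$$
\sqrt{vv'}\,e^q+\sqrt{(1-v)(1-v')}\,e^{-q}=\sqrt\Gamma .
$$

The sum equals $\Gamma^{T/2}$, so the expectation is unbounded in at least one of the two systems. ∎
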